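# SYMMETRIC DUALITY FOR MULTIOBJECTIVE PROGRAMS WITH NONSMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Mond–Weir symmetric multiobjective programs whose kernels are locally sums of a $C^1$ function and a convex-concave function. Under local pseudoconcavity and a constraint qualification, a properly efficient primal value is also a dual value, possibly for new weights. The qualification requires the set of inner solutions with that value to be nonempty and closed, but allows it to be unbounded. For convex-concave kernels, the dual point can be chosen properly efficient for its weights under either a differentiability condition on one slice of the kernel or a trade-off condition. The latter needs no differentiability and preserves the weights. An example shows that the two conditions cannot both be omitted.

**Keywords and phrases.** Symmetric duality, nonsmooth kernel, proper efficiency, fixed point, vector minimax theorem.

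2020 Mathematics Subject Classification. Primary 90C29, 90C46; Secondary 49J35.

## 1. Introduction

Symmetric duality for nonlinear programs goes back to Dantzig, Eisenberg, and Cottle [4]. Weir and Mond [15] treated several objectives, and Mond and Schechter [10] added support functions. Yang, Wang, and Li [16] combined the two features. Their strong duality theorem requires a twice differentiable kernel, a definite weighted Hessian, and linearly independent gradients. Later work includes cone constraints and second-order models [9], and higher-order models with fewer auxiliary hypotheses [5]. In the multiobjective results known to us, the kernel remains smooth and a matrix of second derivatives is assumed nondegenerate. Craven [2] allowed a nonsmooth kernel under convexity hypotheses, for a single objective.

Here the kernel may be nonsmooth in both variables, and the orthants are replaced by closed convex sets. The inner variable $y$ need not be determined by the objective value, even locally, and may range over an unbounded set. Theorem 3.2 shows that, under local pseudoconcavity and a first-order constraint qualification, the dual attains a given properly efficient primal value. Theorem 3.6 gives a properly efficient dual solution with the original weights for nonsmooth convex-concave kernels, under the same qualification and a trade-off condition. For such kernels on orthants, Theorem 3.7 identifies the exact condition on a single slice of the data that guarantees equality of values. The proofs use a fixed-point construction in place of the Fritz John conditions. For a convex-concave kernel and a compact inner set they also show that proper minimax values are saddle values, which complements the comparisons up to the ordering cone in [11, 14].

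## 2. Notation and preliminaries

Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. Put
$$\Delta=\{\lambda\in R^k:\lambda\ge0,\ e^T\lambda=1\},\qquad \Delta^+=\{\lambda\in\Delta:\lambda>0\}.$$
For a nonempty compact convex set $C$, let $s(x|C)=\max_{w\in C}x^Tw$. Its subdifferential at $x$ is the set of maximizing $w$.

**DEFINITION 2.1.** A function $\phi:R^n\times R^m\to R$ is *admissible* if, near each point, it is the sum of a $C^1$ function and a finite function that is convex in $x$ and concave in $y$. The set $\partial_x\phi$ is the $x$-gradient of the first term plus the subdifferential in $x$ of the second. The set $\partial_y\phi$ is defined likewise with the superdifferential in $y$.

These sets are determined by directional derivatives, so they do not depend on the decomposition. They are additive under nonnegative linear combinations. The directional derivative in $x$ is $\phi'(x,y;d)=s(d\,|\,\partial_x\phi(x,y))$. We need three standard facts.

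**(F1)** An admissible $\phi$ is locally Lipschitz. The maps $\partial_x\phi$ and $\partial_y\phi$ are locally bounded, have closed graphs, and take nonempty compact convex values [12, Section 35].

**(F2)** The function $(v,d)\mapsto\phi'(x,v;d)$ is upper semicontinuous. If $t_j\downarrow0$ and $(v_j,d_j)\to(v,d)$, then
$$\limsup_j\frac{\phi(x+t_jd_j,v_j)-\phi(x,v_j)}{t_j}\le\phi'(x,v;d).$$
If $v_j=v$ for all $j$, the quotients converge to the right side.

**(F3)** If $\phi(x,\cdot)$ is differentiable at $v$, $t_j\downarrow0$, and $(x_j,v_j,h_j)\to(x,v,h)$, then
$$\frac{\phi(x_j,v_j+t_jh_j)-\phi(x_j,v_j)}{t_j}\to h^T\nabla_y\phi(x,v).$$

For (F2), the difference quotients of the convex part are monotone in $t$, continuous in $(v,d)$, and uniformly Lipschitz in $d$. For (F3), bound the increment of the concave part by supergradients at the two endpoints and use (F1).

**DEFINITION 2.2.** The function $\phi(x,\cdot)$ is *$\eta$-pseudoconcave at $y$* if, for every $v$ and every $g\in\partial_y\phi(x,y)$,
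$$\eta(v,y)^Tg\le0\implies\phi(x,v)\le\phi(x,y).$$
It is *pseudoconcave on $U$* if this holds for all $v,y\in U$ with $\eta(v,y)=v-y$. The notion of $\eta$-pseudoconvexity in $x$ uses $\partial_x\phi$ and the reversed inequalities.

Consider a minimization problem with set of objective values $T\subset R^k$. A solution with value $p$ is *weakly efficient* if no $r\in T-p$ satisfies $r<0$. It is *properly efficient* [6] if there is $L>0$ such that, whenever $r\in T-p$ and $r_i<0$, some $j$ satisfies $-r_i\le Lr_j$. Every minimizer of a positively weighted sum is properly efficient [6, Theorem 1]. Maximization is treated by changing signs. The next lemma is a familiar cone-enlargement property (cf. [7]).

**LEMMA 2.3.** *If $p$ is a properly efficient value and $\lambda^0\in\Delta^+$, there is a compact convex set $\Lambda\subset\Delta^+$ containing $\lambda^0$ such that $s(r|\Lambda)\ge0$ for all $r\in T-p$.*

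**PROOF.** For $r\in T-p$, the number $\bar r=\max_jr_j$ is nonnegative and $r\ge-L\bar re$. Take $\Lambda=\{\alpha\in\Delta:\alpha\ge\epsilon e\}$. For small $\epsilon>0$ it contains $\lambda^0$, and
$$s(r|\Lambda)=\epsilon e^Tr+(1-k\epsilon)\bar r\ge(1-k\epsilon-k\epsilon L)\bar r\ge0.\qquad\square$$

We also use two classical theorems. By the minimax theorem [13], infimum and supremum commute for a continuous convex-concave function on a product of convex sets, one of which is compact. By Kakutani's theorem [8], a set-valued self-map of a nonempty compact convex subset of a Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

## 3. Symmetric duality

Let $X\subset R^n$ and $Y\subset R^m$ be nonempty closed convex sets. For $1\le i\le k$, let $f_i$ be admissible, and let $C_i\subset R^n$ and $D_i\subset R^m$ be nonempty compact convex sets. Define
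$$P_i(x,y,z)=f_i(x,y)+s(x|C_i)-y^Tz_i,$$
$$Q_i(u,v,w)=f_i(u,v)-s(v|D_i)+u^Tw_i.$$

Primal (VP): minimize $P(x,y,z)$ subject to

1. some $g\in\sum_i\lambda_i(\partial_yf_i(x,y)-z_i)$ satisfies $(v'-y)^Tg\le0$ for all $v'\in Y$;
2. $x\in X$, $\lambda\in\Delta^+$, and $z_i\in D_i$ for all $i$.

Dual (VD): maximize $Q(u,v,w)$ subject to

3. some $\xi\in\sum_i\lambda_i(\partial_xf_i(u,v)+w_i)$ satisfies $(x'-u)^T\xi\ge0$ for all $x'\in X$;
4. $v\in Y$, $\lambda\in\Delta^+$, and $w_i\in C_i$ for all $i$.

For $Y=R^m_+$, constraint (1) says that $g\le0$ and $y^Tg\ge0$. Thus smooth kernels and orthants give exactly the programs of [16]. As there, the weight is a variable in the primal and is fixed when dual efficiency is asserted. We write $(\mathrm{VD})_\alpha$ for the dual with $\lambda=\alpha$.

We call $f$ a *saddle kernel* if each $f_i(\cdot,v)$ is convex on $R^n$ for $v\in Y$ and each $f_i(x,\cdot)$ is concave on $R^m$ for $x\in X$. The weak duality argument of [16] carries over.

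**THEOREM 3.1** (weak duality). *Let $(x,y,\lambda,z)$ and $(u,v,\lambda,w)$ be feasible for (VP) and (VD). Suppose that $\lambda^TQ(\cdot,v,w)$ is $\eta_1$-pseudoconvex at $u$ and $\lambda^TP(x,\cdot,z)$ is $\eta_2$-pseudoconcave at $y$, with $\eta_1(x,u)+u\in X$ and $\eta_2(v,y)+y\in Y$. Then $\lambda^TQ(u,v,w)\le\lambda^TP(x,y,z)$. The suppositions hold for every saddle kernel.*

**PROOF.** We have
$$\lambda^TQ(u,v,w)\le\lambda^TQ(x,v,w)\le\lambda^TP(x,v,z)\le\lambda^TP(x,y,z).$$
The first inequality follows from (3) with $x'=\eta_1(x,u)+u$, the second from the definition of support functions, and the third from (1) with $v'=\eta_2(v,y)+y$. For a saddle kernel take $\eta_1=x-u$ and $\eta_2=v-y$. $\square$

From now on, write $\theta=(x,z)$, $\Theta=X\times D_1\times\dots\times D_k$, and $P(\theta,y)=P(x,y,z)$. Each $P_i$ is admissible in $(\theta,y)$. Fix a feasible point $(x_0,y_0,\lambda^0,z^0)$ of (VP), and put $\theta_0=(x_0,z^0)$ and $p=P(\theta_0,y_0)$. Our first hypothesis is local.

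**(H1)** There is an open convex set $U\ni y_0$ on which $\lambda^TP(\theta,\cdot)$ is pseudoconcave for all $(\theta,\lambda)\in\Theta\times\Delta^+$ near $(\theta_0,\lambda^0)$.

For saddle kernels this is automatic, and we then take $U=R^m$. By (H1) and (1),
$$\lambda^{0T}P(\theta_0,v)\le\lambda^{0T}p\qquad(v\in Y\cap U).\tag{3.1}$$
The set of inner solutions with value $p$ is
$$S=\{v\in Y\cap U:P(\theta_0,v)=p\}.$$
It contains $y_0$ whenever $y_0\in Y$.

Let $A=\{a=(d,\zeta):\theta_0+a\in\Theta,\ |d|\le1\}$, a compact convex set containing $0$. The derivative of $P_i(\cdot,v)$ at $\theta_0$ in the direction $a$ is
$$q_i(v,a)=f_i'(x_0,v;d)+\max\{d^Tw_i:w_i\in\partial s(x_0|C_i)\}-v^T\zeta_i.\tag{3.2}$$
Define the residual
$$\rho(v,\alpha)=-\min_{a\in A}\alpha^Tq(v,a)\ge0.$$
Our constraint qualification is the following.

**(H2)** The set $S$ is nonempty and closed. For each nonempty compact $\Lambda\subset\Delta^+$, we have $\inf_{\alpha\in\Lambda}\rho(v,\alpha)\to\infty$ as $|v|\to\infty$ in $S$.

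In particular, (H2) holds if $S$ is nonempty and compact.

**THEOREM 3.2** (strong duality). *Let $(x_0,y_0,\lambda^0,z^0)$ be properly efficient for (VP), and assume (H1) and (H2).*

*(a) There are $v\in S$, $\alpha\in\Delta^+$, and $w$ such that $(x_0,v,\alpha,w)$ is feasible for (VD) and $Q(x_0,v,w)=p$.*

*(b) If each $f_i(x_0,\cdot)$ is differentiable at the points of $S$, they can be chosen so that $(x_0,v,\alpha,z^0)$ is also feasible for (VP).*

*(c) If, in addition, the vectors $\nabla_yf_i(x_0,v)-z_i^0$ are linearly independent at each $v\in S$, one can take $\alpha=\lambda^0$.*

*In cases (b) and (c), the point $(x_0,v,\alpha,w)$ is properly efficient for $(\mathrm{VD})_\alpha$, provided the suppositions of Theorem 3.1 hold for all feasible pairs with weight $\alpha$.*

The proof rests on three lemmas, none of which uses efficiency.

**LEMMA 3.3.** *If $v\in S$, $\alpha\in\Delta^+$, and $\rho(v,\alpha)=0$, then some $w$ makes $(x_0,v,\alpha,w)$ feasible for (VD) with value $p$.*

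**PROOF.** Taking $d=0$ in (3.2) and using $\alpha>0$ gives $v^Tz_i^0=s(v|D_i)$ for each $i$. Next take $\zeta=0$. The minimax theorem gives $\xi_i\in\partial_xf_i(x_0,v)$ and $w_i\in\partial s(x_0|C_i)$ such that
$$d^T\sum_i\alpha_i(\xi_i+w_i)\ge0\qquad(d\in X-x_0,\ |d|\le1).$$
Since $X$ is convex, this is (3). Finally, $x_0^Tw_i=s(x_0|C_i)$, so $Q(x_0,v,w)=P(\theta_0,v)=p$. $\square$

We treat the three cases together. In cases (b) and (c), for $v\in S$, let $G(v)$ be the matrix with columns $\nabla_yf_i(x_0,v)-z_i^0$. It is continuous on $S$ by (F1). In case (a), put $G=0$. For $v\in S$ define
$$\ell(v;a,h)=q(v,a)+G(v)^Th,$$
$$H(v)=\begin{cases}\{0\}&\text{in case (a)},\\ \{h:|h|<1,\ v-h\in Y\}&\text{in case (b)},\\ \{h:|h|<1,\ h^TG(v)\lambda^0>0\}&\text{in case (c)}.\end{cases}$$
Each $H(v)$ is convex and has $0$ in its closure. We seek a pair $(v,\alpha)$ satisfying
$$\rho(v,\alpha)=0,\qquad h^TG(v)\alpha\ge0\quad\forall h\in H(v).\tag{3.3}$$
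If there is none, descent directions can be chosen continuously along $S$. Combining a partition of unity with a fixed-point theorem is a classical device; see [1].

**LEMMA 3.4.** *Assume (H1) and (H2). Let $v^0\in S$, let $M>0$, and let $\Lambda\subset\Delta^+$ be compact and convex with $\lambda^0\in\Lambda$. Suppose that (3.3) has no solution in $S\times\Lambda$. Then there are a compact convex neighborhood $K\subset Y\cap U$ of $v^0$ in $Y$ and continuous maps $a:K\to A$ and $h:K\to R^m$ with the following properties.*

*(i) In case (a), $h\equiv0$. In case (b), $v-h(v)\in Y$ for all $v\in K$.*

*(ii) For $v\in S\cap K$, we have $h(v)\in H(v)$ and $s(\ell(v;a(v),h(v))\,|\,\Lambda)<0$.*

*(iii) If $v\in S\cap K$ and $\lambda^{0T}\ell(v;a(v),h(v))\ge-M$, then $K$ is a neighborhood of $v$ in $Y$.*

**PROOF.** The components of $\ell$ are convex in $(a,h)$. For $v\in S$, the minimax theorem gives
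$$\inf_{a\in A,\ h\in H(v)}s(\ell(v;a,h)|\Lambda)=\max_{\alpha\in\Lambda}\Big[-\rho(v,\alpha)+\inf_{h\in H(v)}h^TG(v)\alpha\Big].\tag{3.4}$$
Both terms in brackets are nonpositive, and by assumption they never vanish together. Hence (3.4) is negative. By (H2), there is $b>|v^0|$ such that (3.4) is less than $-M$ for $v\in S$ with $|v|\ge b$. Put $\beta(v)=M$ for $|v|\ge b$ and $\beta(v)=0$ otherwise. This function is upper semicontinuous.

The set $S_b=\{v\in S:|v|\le b\}$ is compact, and its convex hull lies in $U$. Choose $\epsilon>0$ so small that
$$K=\{v\in Y:\operatorname{dist}(v,\operatorname{conv}S_b)\le\epsilon\}\subset U.$$
Then $K$ is compact and convex, and it is a neighborhood in $Y$ of every point of $S_b$.

For $\hat v\in S\cap K$, choose $\hat a\in A$ and $\hat h\in H(\hat v)$ with $s(\ell(\hat v;\hat a,\hat h)|\Lambda)<-\beta(\hat v)$. Extend them to $K$ by $a(v)=\hat a$ and $h(v)=\hat h$, except that in case (b) we put $h(v)=\hat h+v-\hat v$. These maps satisfy (i). Since $s(\cdot|\Lambda)$ is continuous and nondecreasing, (F2) and the continuity of $G$ show that
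$$h(v)\in H(v),\qquad s(\ell(v;a(v),h(v))|\Lambda)<-\beta(v)\tag{3.5}$$
for all $v\in S$ in some relatively open neighborhood of $\hat v$ in $K$.

Finitely many of these neighborhoods, together with the relatively open set $K\setminus S$, cover $K$. Assign the zero maps to $K\setminus S$, and combine all the maps by a subordinate continuous partition of unity. At a given $v$, both (i) and (3.5) are preserved by convex combinations. So the resulting maps satisfy (i) on $K$ and (3.5) on $S\cap K$, which gives (ii). Under the assumption in (iii), (3.5) gives $\beta(v)<M$, hence $v\in S_b$. $\square$

The next lemma is the main step. It is a vector counterpart of Danskin's formula [3] for the derivative of a maximum. By letting the weight react to the objective vector, we control every component to first order.

**LEMMA 3.5.** *Assume (H1). Let $K\subset Y\cap U$ be compact and convex with $S\cap K\ne\emptyset$. Let $a:K\to A$ and $h:K\to R^m$ be continuous, with $h\equiv0$ in case (a). Along some sequence $t\downarrow0$, there are $v_t\in K$ and $\lambda_t\in\Delta^+$ with $v_t\to\bar v\in S\cap K$ and $\lambda_t\to\lambda^0$, for which the following holds. Put*
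$$\theta_t=\theta_0+ta(v_t),\qquad y_t=v_t+th(v_t),\qquad\bar\ell(v)=\ell(v;a(\bar v),h(\bar v)).$$
*Then there are $g_t\in\partial_y(\lambda_t^TP)(\theta_t,y_t)$ such that*
$$(v-v_t)^Tg_t\le0\qquad(v\in K),\tag{3.6}$$
*and moreover*
$$P(\theta_t,y_t)=p+t\bar\ell(\bar v)+o(t),\tag{3.7}$$
$$\lambda^{0T}\bar\ell(\bar v)\ge\lambda^{0T}\bar\ell(v)\qquad(v\in S\cap K).\tag{3.8}$$

**PROOF.** Choose $\delta>0$ so that every vector within distance $\delta$ of $\lambda^0$ is positive and, after normalization, is a weight covered by (H1). Put
$$r(v)=P(\theta_0,v)-p,\qquad\mu_t(v)=\lambda^0-\frac{\delta\,r(v)}{t+|r(v)|}.$$
Let $\Pi_K$ be the projection onto $K$. For $0<t\le1$, consider the map
$$(v,g)\longmapsto\{\Pi_K(v+g)\}\times\sum_i\mu_{t,i}(v)\,\partial_yP_i\big(\theta_0+ta(v),\,v+th(v)\big).$$
By (F1), Kakutani's theorem applies on the product of $K$ and a large closed ball. Let $(v_t,\tilde g_t)$ be a fixed point, and write $\mu_t=\mu_t(v_t)$. Then $\lambda_t=\mu_t/e^T\mu_t$ and $g_t=\tilde g_t/e^T\mu_t$ satisfy (3.6).

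For small $t$ we have $K+th(v_t)\subset U$, so (H1) and (3.6) give
$$\mu_t^TP(\theta_t,v+th(v_t))\le\mu_t^TP(\theta_t,y_t)\qquad(v\in K).\tag{3.9}$$
Define
$$c_t=\frac{|r(v_t)|}{t},\qquad E_t(v)=\frac{P(\theta_t,v+th(v_t))-P(\theta_0,v)}{t}.$$
The functions $E_t$ are uniformly bounded on $K$ by (F1), and
$$P(\theta_t,y_t)=p+r(v_t)+tE_t(v_t).\tag{3.10}$$
By (3.1), $\lambda^{0T}r(v_t)\le0$. The definition of $\mu_t$, followed by (3.9) and (3.10), therefore yields
$$\frac{\delta c_t^2}{1+c_t}\le-\frac{\mu_t^Tr(v_t)}{t}\le\mu_t^T\big(E_t(v_t)-E_t(v)\big)\qquad(v\in S\cap K).\tag{3.11}$$
Thus $c_t$ is bounded and $r(v_t)\to0$.

Pass to a sequence along which $v_t\to\bar v$, $\mu_t\to\bar\mu$, and $E_t(v_t)\to E$. Then $\bar v\in S\cap K$ and $\bar\mu>0$. Split the numerator of $E_t(v)$ by adding and subtracting $P(\theta_t,v)$. Facts (F2) and (F3) give
$$E\le\bar\ell(\bar v),\qquad E_t(v)\to\bar\ell(v)\quad\text{for each fixed }v\in S\cap K.$$
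In case (a) only (F2) is needed. Now take $v=\bar v$ in (3.11):
$$0\le\limsup\frac{\delta c_t^2}{1+c_t}\le\bar\mu^T(E-\bar\ell(\bar v))\le0.$$
Hence $c_t\to0$, which gives $\bar\mu=\lambda^0$, and $E=\bar\ell(\bar v)$. Equation (3.10) becomes (3.7), and the limit of (3.11) is (3.8). $\square$

**PROOF OF THEOREM 3.2.** Take $\Lambda$ from Lemma 2.3, and suppose that (3.3) has no solution in $S\times\Lambda$. Fix $v^0\in S$, and choose $M>0$ with
$$\ell(v^0;a,h)\ge-Me\qquad(a\in A,\ |h|\le1).\tag{3.12}$$
Apply Lemma 3.4 and then Lemma 3.5. By (3.8) and (3.12), $\lambda^{0T}\bar\ell(\bar v)\ge-M$. So $K$ is a neighborhood of $\bar v$ in $Y$, and hence of $v_t$ for small $t$. By convexity, (3.6) then holds for all $v\in Y$.

Next, $h(v_t)^Tg_t\ge0$ for small $t$. This is trivial in case (a). In case (b), use (3.6) with $v=v_t-h(v_t)\in Y$. In case (c), (F1) gives $h(v_t)^Tg_t\to h(\bar v)^TG(\bar v)\lambda^0>0$. It follows that
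$$(v-y_t)^Tg_t=(v-v_t)^Tg_t-th(v_t)^Tg_t\le0\qquad(v\in Y).$$
Thus $\theta_t$, $y_t$, and $\lambda_t$ form a feasible point of (VP). But (3.7) and Lemma 3.4(ii) give
$$s(P(\theta_t,y_t)-p\,|\,\Lambda)=t\,s(\bar\ell(\bar v)|\Lambda)+o(t)<0,$$
contrary to the choice of $\Lambda$.

So (3.3) has a solution $(v,\alpha)$, and Lemma 3.3 supplies $w$. This proves (a). In case (b), the second part of (3.3) says that $(v'-v)^TG(v)\alpha\le0$ for $v'\in Y$ near $v$, hence for all $v'\in Y$. This is constraint (1).

In case (c), the linear form $h\mapsto h^TG(v)\alpha$ is nonnegative on the half-space $h^TG(v)\lambda^0>0$. Therefore $G(v)\alpha$ is a multiple of $G(v)\lambda^0$. Independence and normalization give $\alpha=\lambda^0$. Constraint (1) holds at $v$ by (3.1).

In the last two cases, Theorem 3.1 bounds $\alpha^TQ$ by $\alpha^Tp$ on the feasible set of $(\mathrm{VD})_\alpha$. Our dual point attains this bound, so it is properly efficient. $\square$

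For saddle kernels, both differentiability and linear independence can be replaced by a trade-off condition on function values.

**(H3)** For each $i$ there is $v\in Y$ such that $P_j(\theta_0,v)>p_j$ for all $j\ne i$.

This condition gives
$$\lambda\in\Delta,\quad\lambda^TP(\theta_0,\cdot)\le\lambda^Tp\ \text{ on }Y\quad\implies\quad\lambda>0.\tag{3.13}$$

**THEOREM 3.6** (strong duality with the same weights). *Let $f$ be a saddle kernel, and let $(x_0,y_0,\lambda^0,z^0)$ be weakly efficient for (VP). Assume (H2) and (H3). Then there are $v\in S$ and $w$ such that $(x_0,v,\lambda^0,w)$ is properly efficient for $(\mathrm{VD})_{\lambda^0}$ and has value $p$.*

*Hypothesis (H2) can be omitted if $\min_iP_i(\theta_0,v)\to-\infty$ as $|v|\to\infty$ in $Y$, and in particular if $Y$ is compact.*

**PROOF.** By Lemma 3.3 and Theorem 3.1, it suffices to find $v\in S$ with $\rho(v,\lambda^0)=0$. Suppose there is none. Apply Lemma 3.4 in case (a), with $\Lambda=\{\lambda^0\}$, any $v^0\in S$, and $M$ as in (3.12).

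Fix $0<t\le1$. To $(v,\lambda)\in K\times\Delta$ assign the set of saddle points of
$$(v',\lambda')\longmapsto\lambda'^T\big(P(\theta_0+ta(v),v')-p\big),$$
maximizing over $K$ and minimizing over $\Delta$. This map has a closed graph and nonempty convex values, so it has a fixed point $(v_t,\lambda_t)$. Put $\theta_t=\theta_0+ta(v_t)$. Then $v_t$ maximizes $\lambda_t^TP(\theta_t,\cdot)$ on $K$, and
$$\psi_t:=\lambda_t^T(P(\theta_t,v_t)-p)=\min_i\,(P_i(\theta_t,v_t)-p_i).\tag{3.14}$$

Take a sequence $t\downarrow0$ along which $(v_t,\lambda_t)\to(\bar v,\bar\lambda)$. Comparison with $v^0$, using (F2) and (3.12), gives $\liminf\psi_t/t\ge-M$. Hence $P(\theta_0,\bar v)\ge p$, and (3.1) forces $\bar v\in S$.

In the limit, $\bar v$ maximizes $\bar\lambda^TP(\theta_0,\cdot)$ on $K$, and so does $v^0$. Since this function is concave and $K$ is a neighborhood of $v^0$ in $Y$, its maximum on $Y$ is $\bar\lambda^Tp$. By (3.13), $\bar\lambda>0$. For small $t$ we therefore have $\lambda_t>0$, and (3.14) gives
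$$P(\theta_t,v_t)=p+\psi_te.$$
Multiplying by $\lambda^0$ and using (3.1), we obtain $\psi_t\le\lambda^{0T}(P(\theta_t,v_t)-P(\theta_0,v_t))$. By (F2) and Lemma 3.4(ii),
$$-M\le\limsup\psi_t/t\le\lambda^{0T}q(\bar v,a(\bar v))<0.$$
Lemma 3.4(iii) shows that $K$ is a neighborhood of $\bar v$ in $Y$. For small $t$, then, $v_t$ maximizes the finite concave function $\lambda_t^TP(\theta_t,\cdot)$ on all of $Y$. The optimality condition for this maximum is constraint (1). Since $\psi_t<0$, this contradicts weak efficiency.

For the last assertion, the growth condition makes $S$ compact and gives a maximizer $v$ of $\min_i(P_i(\theta_0,\cdot)-p_i)$ on $Y$. The maximum $\psi$ is nonpositive by (3.1). The minimax theorem gives $\lambda\in\Delta$ with $\lambda^T(P(\theta_0,\cdot)-p)\le\psi$ on $Y$, and $\lambda>0$ by (3.13). Hence $(x_0,v,\lambda,z^0)$ is feasible with value $p+\psi e$. Weak efficiency forces $\psi=0$, so $S\ne\emptyset$ and (H2) holds. $\square$

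The Hessian and independence hypotheses of [16] concern only the slice $x=x_0$. For saddle kernels on orthants, the next theorem gives the weakest hypothesis on this slice that makes $p$ a dual value. Put
$$\varphi_i=f_i(x_0,\cdot)+s(x_0|C_i),\qquad S^*=\{v\in Y:\varphi_i(v)-s(v|D_i)=p_i\ \ \forall i\}.$$

**THEOREM 3.7.** *Let $f$ be a saddle kernel, and let $(x_0,y_0,\lambda^0,z^0)$ be properly efficient for (VP).*

*(a) If $S^*$ is nonempty and bounded, then (H2) holds, and so $p$ is a value of (VD).*

*(b) Let $X=R^n_+$ and $Y=R^m_+$, and let $S^*$ be empty or unbounded. Then there is a saddle kernel $\tilde f$ with $\tilde f_i(x_0,\cdot)=\varphi_i$ such that, for the data $(\tilde f_i,\{0\},D_i)$, the same point is properly efficient with value $p$, but $p$ is not a dual value for any weight.*

**PROOF.** By (3.1) and $v^Tz_i^0\le s(v|D_i)$, the equalities defining $S$ and $S^*$ can be replaced by "$\ge$", and $S^*\subset S$. Both sets are therefore closed and convex.

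(a) The nonnegative convex function $\gamma(v)=\sum_i(s(v|D_i)-v^Tz_i^0)$ has zero set $S^*$ in $S$. Since this level set is nonempty and bounded, all its sublevel sets in $S$ are bounded [12, Corollary 8.7.1]. Taking $d=0$ in (3.2) gives $\rho(v,\alpha)\ge\gamma(v)\min_i\alpha_i$. This proves (H2).

(b) If $S^*=\emptyset$, take $\tilde f_i(x,y)=\varphi_i(y)$. Every new primal value is an old one, and a dual point with value $p$ would have $v\in S^*$.

Otherwise $S^*$ contains a ray $v^0+R_+\nu$, with $\nu\ge0$ and $\nu\ne0$. For $z_i\in D_i$, the concave function $\varphi_i-(\cdot)^Tz_i$ is bounded below on this ray. By the supergradient inequality, $\nu^T(g_i-z_i)\ge0$ for every supergradient $g_i$ of $\varphi_i$ at any point. Take
$$\tilde f_i(x,y)=\varphi_i(y)+\chi(x,y),\qquad\chi(x,y)=|x-x_0|^2e^Ty-e^T(x-x_0).$$
This is a saddle kernel. Constraint (1) gives $0\ge\nu^Tg\ge|x-x_0|^2e^T\nu$, so $x=x_0$. Again every new primal value is an old one, and proper efficiency persists.

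At a dual feasible point, (3) and convexity give $\chi(u,v)\le\chi(x_0+\tau e,v)<0$ for small $\tau>0$. By (3.1), the dual value then satisfies $\lambda^{0T}Q<\lambda^{0T}p$. $\square$

Interchanging $(x,X,C_i)$ with $(y,Y,D_i)$ and replacing $f$ by $-f$ turns (VD) into (VP). Theorems 3.2 and 3.6 thus also give converse duality theorems.

## 4. Special cases

**(i) Smooth kernels.** Let $f$ be $C^2$, let $X$ and $Y$ be orthants, and let $\sum_i\lambda_i^0\nabla_{yy}f_i(x_0,y_0)$ be negative definite. Then (H1) holds on a small ball, and strict concavity gives $S=\{y_0\}$ if $y_0\ge0$. The inequality $y_0\ge0$ is necessary for dual feasibility, and it is derived in [16, (3.42)] from the hypotheses of Theorem 3.3 of that paper. In the negative definite case those hypotheses therefore imply the hypotheses of Theorem 3.2(c), and the conclusions agree.

The positive definite alternative in [16] need not satisfy (H1). If the $\eta_2$ condition is imposed for all $v\ge0$, however, this alternative occurs only at $y_0=0$, because $y_0$ then maximizes a locally strictly convex function on the orthant.

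**(ii) Lagrangian kernels.** Let $f_i=\phi_i(x)+y^Tc(x)$ with $\phi_i$ and $c$ of class $C^1$, and let $Y=R^m_+$, $D_i=\{0\}$, and $y_0=0$. Then (H1) holds with $U=R^m$, and $S=\{v\ge0:v^Tc(x_0)=0\}$. This set is unbounded as soon as a constraint $c_j\le0$ is active. Suppose that some $d\in X-x_0$ satisfies $d^T\nabla c_j(x_0)<0$ for all active $j$. Then $\rho$ grows at least linearly on $S$, uniformly in $\alpha$. Thus (H2) covers the Mangasarian–Fromovitz condition as well as the situation in (i).

**(iii) A vector minimax theorem.** Let $f$ be a saddle kernel, let $Y$ be compact, and let $C_i=\{0\}$ and $D_i=\{0\}$. Put
$$T=\{f(x,y):x\in X,\ y\in\operatorname{argmax}_Y\lambda^Tf(x,\cdot)\text{ for some }\lambda\in\Delta^+\}.$$
Suppose that $p=f(x_0,y_0)\in T$, obtained with the weight $\lambda^0$, is properly minimal in $T$. The proof of Theorem 3.2(a) compares $p$ only with points having $y_t=v_t\in Y$, whose values lie in $T$. Hence there are $v\in Y$ and $\alpha\in\Delta^+$ with $f(x_0,v)=p$ and
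$$\alpha^Tf(x,v)\ge\alpha^Tp\quad(x\in X),\qquad\lambda^{0T}f(x_0,y)\le\lambda^{0T}p\quad(y\in Y).$$
So $p$ is the value of a vector saddle point at which each player's choice is properly efficient.

In the remaining cases $k=2$, $C_i=\{0\}$, and $D_i=\{0\}$.

**(iv) A nonsmooth coupling.** Let $X=[-1,1]$, $Y=R$, and
$$f_{1,2}(x,y)=\pm2y+|x|(2+\sin y)-|y|-y^2.$$
This is an admissible saddle kernel. It is not a smooth kernel plus support functions, since the size of its kink in $x$ depends on $y$. Every feasible point satisfies $\lambda^Tf(x,y)\ge\lambda^Tf(x,0)\ge0$. So $x_0=y_0=0$ with $\lambda^0=(\frac12,\frac12)$ is weakly efficient. Here $S=\{0\}$, (H3) holds, and Theorem 3.6 applies.

**(v) The weight and the inner point may both have to change.** Let $X=R^2_+$, $Y=R_+$, and
$$f_{1,2}(x,y)=\pm(x_1-1)+(x_2-1)(y-1).$$
Constraint (1) reads $x_2\le1$ and $y(x_2-1)\ge0$, and it implies $f_1+f_2\ge0$. Thus $x_0=(1,1)$ is properly efficient with $p=0$, for any $y_0\ge0$ and any $\lambda^0$. All the $y$-gradients and $y$-Hessians vanish at $x_0$, and $S=R_+$. Since $\rho(v,\alpha)=|(\alpha_1-\alpha_2,\,v-1)|$, Theorem 3.2(b) applies.

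A dual feasible point has $\xi=(\alpha_1-\alpha_2,\,v-1)\ge0$ and $\alpha^TQ=(u-x_0)^T\xi\le-e^T\xi$. So the value $0$ requires $v=1$ and $\alpha=(\frac12,\frac12)$.

**(vi) Differentiability and (H3) cannot both be omitted.** Let $X=Y=R_+$ and
$$f_1=-|y-1|-2x,\qquad f_2=y-1+x.$$
Constraint (1) forces $y\ge1$, where $f_1+2f_2=y-1\ge0$. Hence $(x_0,y_0)=(0,1)$ with $\lambda^0=(\frac12,\frac12)$ is properly efficient, with $p=0$ and $S=\{1\}$. The dual attains $p$, as Theorem 3.2(a) asserts. But whenever $(\mathrm{VD})_\alpha$ is feasible, it admits $(u,v)=(-3,5)$, whose value is $(2,1)$. No dual point with value $p$ is even weakly efficient.

**(vii) Efficiency alone is not enough in Theorem 3.2.** Let $X=Y=R_+$, $f_1=x^2-(y-1)^2$, and $f_2=-x-(y-1)^2$. Feasibility forces $y=1$, and no feasible value dominates the value $p=0$ at $x_0=0$. Both (H1) and (H2) hold. Every dual feasible point has $2\alpha_1u\ge\alpha_2>0$, and hence $Q_2<0$.

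## REFERENCES

[1] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. **177** (1968), 283–301.

[2] B. D. Craven, *A note on nondifferentiable symmetric duality*, J. Austral. Math. Soc. Ser. B **28** (1986), 30–35.

[3] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math. **14** (1966), 641–664.

[4] G. B. Dantzig, E. Eisenberg, and R. W. Cottle, *Symmetric dual nonlinear programs*, Pacific J. Math. **15** (1965), 809–812.

[5] I. P. Debnath, S. K. Gupta, and I. Ahmad, *A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs*, Opsearch **53** (2016), 151–156.

[6] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[7] M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. **36** (1982), 387–407.

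[8] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. **8** (1941), 457–459.

[9] D. S. Kim, Y. J. Lee, and H. J. Lee, *Nondifferentiable multiobjective second order symmetric duality with cone constraints*, Taiwanese J. Math. **12** (2008), 1943–1964.

[10] B. Mond and M. Schechter, *Nondifferentiable symmetric duality*, Bull. Austral. Math. Soc. **53** (1996), 177–188.

[11] J. W. Nieuwenhuis, *Some minimax theorems in vector-valued functions*, J. Optim. Theory Appl. **40** (1983), 463–475.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[14] T. Tanaka, *Some minimax problems of vector-valued functions*, J. Optim. Theory Appl. **59** (1988), 505–524.

[15] T. Weir and B. Mond, *Symmetric and self duality in multiple objective programming*, Asia-Pacific J. Oper. Res. **5** (1988), 124–133.

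[16] X. Yang, S. Wang, and D. Li, *Symmetric duality for a class of multiobjective programming*, Int. J. Math. Math. Sci. **24** (2000), 617–625.
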